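# How Much Extra Data Does It Take to Avoid Memorization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Bun, Feldman, Smith and Talwar gave prediction tasks with $d$-bit examples on which every nearly optimal learner from $n$ examples encodes $\Omega(nd)$ bits of irrelevant information about its sample. Their bound, like later ones, weakens once the learner receives additional examples. We determine how long such a requirement can last. Suppose that a learner has $m\ge n$ examples and only needs to come within $\epsilon$ of the best error attainable from $n$ examples. For $d\ge C\log(n/\epsilon)$, the memorization necessary in the worst case over tasks is
$$\Theta\Big(\min\Big\{nd,\ \frac{(nd)^2}{\epsilon^2m}\Big\}\Big).$$
Thus the $\Omega(nd)$ bound can survive a $(d/\epsilon^2)$-fold increase in the data, and on no task does it survive longer. When $\epsilon\to0$, $\log(n/\epsilon)=o(d)$ and $m=o(nd/\epsilon^2)$, we obtain the exact leading constant: the answer is $(1-o(1))nd$, the full length of $n$ examples. The lower bounds apply to all learners. They come from two binary classification tasks, a bag-of-words sentiment problem and a Gaussian mixture restricted to a fixed embedding.

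## 1 Introduction

A trained model can reveal details of its training examples that have no bearing on the prediction problem. Language models, for instance, reproduce contact information from their training text [7]. Brown, Bun, Feldman, Smith and Talwar [4] proved that accuracy can force this kind of behavior. On their tasks, a learner that makes nearly optimal use of $n$ examples of $d$ bits each must retain $\Omega(nd)$ bits that are specific to its sample.

A natural remedy is to collect more data while keeping the accuracy goal fixed. The existing theory suggests that this works quickly. The proofs in [4] use examples that are the only ones from their subpopulation, and these become rare as the sample grows. Feldman, Kornowski and Lyu [9] found tasks with a more gradual trade-off, but there too, $k$ times more data reduces the bound by a factor of $k$.

We show that the remedy can fail until the data set has grown by a factor of the dimension, or by more when the tolerance for error is small. We also show that on every task it starts to work at that point.

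**Problem setting.** We use the model of [4], with separate symbols for the sample size that sets the goal and the sample size that the learner receives. Labeled examples $x=(z,y)$ come from a set of size at most $2^d$; we call them *$d$-bit examples*. A *task* $q$ is a distribution over distributions $P$ on this set. A learner $A$ knows $q$, receives $X\sim P^{\otimes m}$ for $P\sim q$, and outputs a possibly randomized predictor $M$. Its error is
$$\mathrm{err}_{q,m}(A)=\Pr[M(z)\ne y],$$
where $(z,y)$ is a fresh draw from $P$. We write $\mathrm{opt}_q(n)$ for the least error of any learner with $n$ examples. The *advantage* of a learner on a binary task is $\frac12$ minus its error.

Memorization is measured by $I(X;M\mid P)$, in bits. Conditioning on $P$ removes all information that is relevant to prediction. We study learners that satisfy
$$\mathrm{err}_{q,m}(A)\le \mathrm{opt}_q(n)+\epsilon. \tag{1}$$
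The main theorem of [4] concerns the case $m=n$.

**Example 1.1.** Each word in a vocabulary of size about $nd^2$ has an unknown polarity. A document has about $d$ words, each of which is a noisy clue to its label. A new document shares a few words with a collection of $n$ labeled documents, so word counts from that collection classify it well. However, a typical word is seen only a constant number of times until there are about $nd$ documents. Before then, the learner cannot separate a word's polarity from the noise in the documents that contain it. ∎

### 1.1 Our Contributions

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

**Theorem 1.1** (see Corollaries 3.1 and 4.1 and Theorem 5.1). *Let $n\ge1$, $0<\epsilon\le0.49$ and $d\ge C\ln(n/\epsilon)$.*

1. *There is a binary task with $d$-bit examples on which, for every $m$, every learner satisfying (1) has*
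$$I(X;M\mid P)\ \ge\ c\cdot\min\Big\{nd,\ \frac{(nd)^2}{\epsilon^2m}\Big\}.$$
2. *On every task with $d$-bit examples and for every $m\ge n$, some learner satisfying (1) has*
$$I(X;M\mid P)\ \le\ \min\Big\{nd,\ \frac{2(nd)^2}{\epsilon^2m}\Big\}.$$

Setting $m=n$ recovers the $\Omega(nd)$ bound of [4]. The same conclusion now holds for all $m\le nd/\epsilon^2$. Part 2 shows that this range and the subsequent rate of decay are both optimal.

The closest earlier trade-off for prediction is that of [9]. For a Gaussian cluster that can be learned from one example, they prove a bound of $\Omega(d/m)$ at constant error. For a mixture of $n$ such clusters with $m/n$ examples each, this rate adds up to order $n^2d/m$. At constant $\epsilon$, our bound is larger by a factor of order $\min\{m/n,d\}$. For example, at $n=1$ and $m=d$ it rises from $\Omega(1)$ bits to $\Omega(d)$ bits.

Feldman, Lyu and Talwar [10] recently proved tight memorization bounds for mean estimation, selection and PCA. Their bound for selecting among $N$ candidates, $\Omega(\log^2N/(\epsilon^2m))$, has the form of our second term with $\log N=nd$. In that problem an example has $N$ bits, the output must be one of the candidates, and the $1/m$ decay starts at the sample complexity. Our examples have only $d$ bits, the predictor is unrestricted, and the decay starts a factor of $d/\epsilon^2$ above $n$.

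**Implications.** For $\alpha\le1$ and $\beta\le\alpha^2/d$, an $(\alpha,\beta)$-differentially private learner has $I(X;M\mid P)=O(\alpha^2m)$ [10, Proposition 6.1]. On our tasks it therefore needs $m=\Omega\big(nd/(\alpha\max\{\alpha,\epsilon\})\big)$ examples to satisfy (1).

**Variations on the main result.** Before the decay begins, we can identify the leading constant.

**Theorem 1.2** (see Corollary 4.1). *Along any sequence with $\epsilon\to0$, $\ln(n/\epsilon)=o(d)$ and $m=o(nd/\epsilon^2)$, there are binary tasks with $d$-bit examples on which every learner satisfying (1) has*
$$I(X;M\mid P)\ge(1-o(1))\,nd .$$

In this range no learner memorizes asymptotically less than one that stores $n$ raw examples. For $m=n$ the theorem gives $H(X\mid M)=o(nd)$, so the model nearly determines the whole data set. Brown et al. proved nearly complete memorization of singleton examples. As multiples of $nd$, the bounds for their two tasks have leading constants at most $\frac12$ and $\frac1{2\ln 2}$.

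The tasks in [4] are also chosen as a function of $n$. If the tolerance is measured relative to the optimal advantage, one task serves for exponentially many sample sizes.

**Theorem 1.3** (see Theorem 4.2). *For each $\delta\in(0,\frac1{50}]$ there is $c_\delta>0$ such that, for all large $d$, a single binary task with $d$-bit examples has the following property. For all $n,m\le2^{c_\delta d}$, every learner on $m$ examples with advantage at least $(1-2\delta)(\frac12-\mathrm{opt}_q(n))$ has $I(X;M\mid P)\ge(1-25\delta)nd$.*

The task for constant $\epsilon$ in Theorem 1.1 is explicit and efficiently learnable. The sharp dependence on $\epsilon$ and Theorems 1.2 and 1.3 use an embedding obtained by the probabilistic method. All our lower bounds concern information; we make no claim about efficient extraction of examples.

### 1.2 Techniques: Scores, Expander Walks, and Embeddings

Our instances have a continuous parameter $\theta$. The *score* of the sample is the gradient of its log-likelihood in $\theta$. Integration by parts shows that an accurate model, together with $\theta$, determines a direction that correlates with the score. Given $\theta$, the score has mean zero, so this correlation can only come from information about the sample itself.

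This principle underlies fingerprinting and score attacks in privacy [5, 6]. Livni [13] applied fingerprinting to mutual information. Feldman, Lyu and Talwar [10] bound the conditional mean of a score by the Donsker–Varadhan inequality, as we do. Our work lies in building tasks on which very few short examples suffice for prediction, and in controlling their scores, which have heavy tails.

**Expander walks.** In Example 1.1, independent words would cost logarithmically many bits each. We generate documents by a walk on a constant-degree expander, so that each further word costs $O(1)$ bits. We control the score with an expansion used by Rao and Regev [16].

**Short names for Gaussian vectors.** Consider the mixture of $N(\pm\lambda\theta,I_T)$ for a random unit vector $\theta$. With $n$ examples the advantage is about $\lambda^2\sqrt{n/T}$. A learner with $m$ examples can reach this advantage by releasing a noisy mean, which reveals about $nT/m$ bits.

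Now restrict the mixture to a fixed random set of $2^d$ labeled points, and let $\lambda^2$ be a small multiple of $d$. Linear classifiers behave as before, but each example has a $d$-bit name, so storing $n$ examples costs $nd$ bits. For $T\approx nd^2/\epsilon^2$, these two costs are the two terms of Theorem 1.1. Exponential tilts of random point sets were used by Lyu and Talwar [14] in lower bounds for private query release.

To show that no strategy does much better, we fix a direction and split the examples by the size of their projection on it. Small projections are sub-Gaussian. Large projections occur only on a short list of examples, and placing a training example on such a list costs nearly $d$ bits. The second observation gives the leading constant 1.

### 1.3 Related Concepts: Tracing and Generic Private Learning

**Tracing and reconstruction.** Attias et al. [2] show that accurate learners in stochastic convex optimization allow many of their examples to be traced. Levi and Dagan [12] turn such tests into reconstruction attacks. These results count exposed examples and restrict the output to a parameter vector. We count bits and allow any predictor.

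**Generic private learning.** Our upper bound applies the exponential mechanism [15] to a finite class of predictors. Its information and generalization analysis is standard [1, 19]. What we add is the choice of class, namely all outputs of the optimal learner on $n$ examples, and the proof that the resulting bound cannot be improved.

### 1.4 Organization of This Paper

Section 2 reduces accuracy to correlation with the score. Sections 3 and 4 treat the two tasks. Section 5 proves the upper bound and derives Theorems 1.1–1.3. Appendix A constructs the embedding.

## 2 Scores, Accuracy, and Information

Both tasks have the following form. A parameter $\theta$ is drawn from a prior $\sigma$, which is either the standard Gaussian on $\mathbb R^T$ or the uniform measure on the unit sphere of $\mathbb R^T$ with $T\ge3$. The instance is $P=p_\theta$, where each $p_\theta(x)$ is positive, smooth and Lipschitz in $\theta$. On the sphere, gradients are tangential and Lipschitz constants refer to geodesic distance. Labels are $\pm1$, and
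$$p_{-\theta}(z,y)=p_\theta(z,-y).$$

For a model $M$, define
$$f_M(z,y)=\Pr[M(z)=y],\qquad \mathrm{acc}_M(\theta)=\mathbb E_{x\sim p_\theta}f_M(x).$$
Since $f_M(z,-y)=1-f_M(z,y)$, we have
$$\mathrm{acc}_M(-\theta)=1-\mathrm{acc}_M(\theta). \tag{2}$$
We may identify $M$ with the finite table $f_M$, as this preserves error and does not increase information.

The score of $X=(x_1,\dots,x_m)$ is $S=\sum_j\nabla_\theta\ln p_\theta(x_j)$. Let $J_\theta$ be the mutual information between $X$ and $M$, in nats, when $\theta$ is fixed. Then
$$J:=\mathbb E_\theta J_\theta=\ln2\cdot I(X;M\mid P).$$

### 2.1 Two Standard Tools

**Lemma 2.1** (Donsker–Varadhan). *Fix $\theta$, and let $X'\sim p_\theta^{\otimes m}$. If a bounded function $g$ satisfies $\ln\mathbb E_{X'}e^{g(M,X')}\le b$ for every value of $M$, then $\mathbb E[g(M,X)\mid\theta]\le J_\theta+b$.*

This is the inequality $\mathbb E_Qg\le \mathrm{KL}(Q\|\mu)+\ln\mathbb E_\mu e^g$, applied to the law $Q$ of $X$ given $M$ and averaged over $M$. In particular, if $\ln\mathbb E_{X'}e^{tg(M,X')}\le vt^2$ for all $t>0$, optimizing $t$ gives $\mathbb E[g\mid\theta]\le2\sqrt{vJ_\theta}$.

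**Lemma 2.2.** *For each Lipschitz $F$ there is a vector field $V_F$ such that $\mathrm{Cov}_\sigma(F,g)=\int\langle V_F,\nabla g\rangle\,d\sigma$ for all smooth Lipschitz $g$. Moreover:*

1. *For the Gaussian prior and smooth $F$, we have $\|V_F\|\le\sup\|\nabla F\|$ in every norm.*
2. *For the spherical prior, $V_F$ is tangential and $\|V_F\|_2\le\mathrm{Lip}(F)/(T-2)$.*

*Proof.* Let $Q_t$ be the Ornstein–Uhlenbeck semigroup in the first case and the heat semigroup in the second. Put $V_F=\int_0^\infty\nabla Q_tF\,dt$. The identity follows by integrating $\frac{d}{dt}\int g\,Q_tF\,d\sigma=-\int\langle\nabla Q_tF,\nabla g\rangle\, d\sigma$ over $t>0$.

In the Gaussian case $\nabla Q_tF=e^{-t}Q_t\nabla F$, so $V_F$ is an average of gradients of $F$. The sphere has Ricci curvature $T-2$, so the Bakry–Émery gradient bound gives $\|\nabla Q_tF\|_2\le e^{-(T-2)t}\mathrm{Lip}(F)$. See [3, Sections 2.7 and 3.2] for these two facts. ∎

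### 2.2 Central Reduction: From Accuracy to Correlation with the Score

**Lemma 2.3.** *Associate with each model $M$ a function $F_M$ of $\theta$, bounded and Lipschitz uniformly in $M$. For every learner,*
$$\mathbb E\,F_M(\theta)=\mathbb E\int F_M\,d\sigma+\mathbb E\,\langle V_{F_M}(\theta),S\rangle .$$

*Proof.* Condition on $(X,M)$. Since $M$ and $\theta$ are independent given $X$, the posterior of $\theta$ has density $g(\theta)=p_\theta^{\otimes m}(X)/\Pr[X]$ with respect to $\sigma$. We have $\nabla g=gS$, so
$$\int F_M\,g\,d\sigma-\int F_M\,d\sigma=\mathrm{Cov}_\sigma(F_M,g)=\int\langle V_{F_M},S\rangle\,g\,d\sigma .$$
Now average over $(X,M)$. ∎

### 2.3 Blueprint for the Two Tasks

Each task requires three estimates.

1. We bound the error of a simple learner with $n$ examples.
2. We bound the gradient of $\mathrm{acc}_M$, or of a monotone function of it, uniformly over all predictors. This controls $V_{F_M}$.
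3. We bound the correlation in Lemma 2.3 in terms of $J$. For fixed $\theta$ the vector $V_{F_M}(\theta)$ depends only on $M$, so Lemma 2.1 applies.

## 3 Sentiment Prediction

### 3.1 Task Description and Main Result

Let the vocabulary size $T$ be a perfect square. The Margulis–Gabber–Galil multigraph on $T$ vertices is 8-regular, and its nontrivial eigenvalues are at most $5\sqrt2$ in absolute value [11, Theorem 8.2]. Let $W$ be the transition matrix of its twelfth power. Then $W$ is symmetric, each row has at most $2^{36}$ nonzero entries, and its nontrivial eigenvalues are at most $\frac14$ in absolute value.

**Definition 3.1.** Fix a document length $L\le T$, and draw polarities $\theta\sim N(0,I_T)$. An example from $p_\theta$ is generated as follows.

- Draw a uniform label $y\in\{\pm1\}$.
- Draw a walk $v_1,\dots,v_L$ with a uniform start and transition matrix $W$.
- Given the walk, draw independent signs $e_t\in\{\pm1\}$ with $\mathbb E e_t=\tanh\theta_{v_t}$.

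The document is $z=(v_t,\,ye_t)_{t\le L}$. ∎

The sign $ye_t$ can be read as recording whether the word or its negation was used. There are at most $T2^{37L}$ possible examples.

**Corollary 3.1.** *Let $d\ge C\ln(2n)$. For suitable $T$ and $L$, the task has $d$-bit examples and $\mathrm{opt}_q(n)\le0.001$. For every $m$ and $\gamma>0$, a learner with advantage at least $\gamma$ has*
$$I(X;M\mid P)\ge c\cdot\min\{\gamma nd,\ (\gamma nd)^2/m\}.$$

The general statement is as follows.

**Theorem 3.2.** *Put $D=T/L$.*

1. *For every $n$, we have $\mathrm{opt}_q(n)\le C\big(\frac{T}{nL^2}+\frac1L\big)$.*
2. *A learner with $m$ examples and advantage at least $\gamma>0$ has $J\ge\min\big\{\frac{\gamma D}4,\frac{\gamma^2D^2}{12m}\big\}$.*

### 3.2 Error Analysis

For an example $x$, let $\xi(x)\in\mathbb R^T$ have coordinates $\xi(x)_v=\sum_{t:v_t=v}e_t$. The vector $y\,\xi(x)$ is a function of $z$ alone. The *counting learner* predicts the sign of its inner product with $\sum_{j\le n}\xi(x_j)$.

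**Proposition 3.3.** *The counting learner has error at most $C(1/\nu+1/L)$, where $\nu=nL^2/T$.*

*Proof.* Let $x_0$ be the test example. The prediction is correct if $Y=\sum_{j=1}^n\langle\xi(x_j),\xi(x_0)\rangle$ is positive. The spectral bound gives $\Pr[v_s=v_t]\le1/T+4^{-|s-t|}$, and hence
$$\sum_{s,t}\Pr[v_s=v_t]\le L^2/T+\tfrac53L\le3L. \tag{3}$$
In particular $\mathbb E\|\xi(x_0)\|_2^2\le3L$.

Fix $\theta$ and $w\in\mathbb R^T$. Conditioning on the walk and using the spectral bound again,
$$\mathrm{Var}\langle w,\xi(x)\rangle\le\mathbb E\sum_tw_{v_t}^2+\mathrm{Var}\sum_tw_{v_t}\tanh\theta_{v_t}\le\big(1+\tfrac53\big)\frac LT\|w\|_2^2 .$$
Taking $w=\xi(x_0)$ gives $\mathbb E\,\mathrm{Var}(Y\mid\theta,x_0)\le9\nu$.

Next, $\mathbb E[Y\mid\theta,x_0]=\frac\nu L\sum_te_t\tanh\theta_{v_t}$, where the sum runs over the test document. Condition only on its walk. Each summand is bounded by 1 in absolute value and has mean $b=\mathbb E\tanh^2\theta_1>0$. Summands at different words are independent. By (3), $\mathbb E[Y\mid\theta,x_0]$ therefore has mean $b\nu$ and variance at most $3\nu^2/L$. Chebyshev's inequality gives $\Pr[Y\le0]\le b^{-2}(9/\nu+3/L)$. ∎

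### 3.3 Accuracy Varies Slowly with the Instance

Since $\Pr[e_t=e\mid v_t=v]=\exp(e\theta_v)/(2\cosh\theta_v)$, the score $s=\nabla\ln p_\theta(x)$ of one example has coordinates
$$s_v=\sum_{t:v_t=v}(e_t-\tanh\theta_v).$$

**Lemma 3.4.** *Every model satisfies $\|\nabla\mathrm{acc}_M\|_2^2\le1/D$ and $\|\nabla\mathrm{acc}_M\|_\infty\le1/D$.*

*Proof.* We have $\nabla\mathrm{acc}_M=\mathbb E[f_Ms]$ with $0\le f_M\le1$. Given the walk, the variables $e_t-\tanh\theta_{v_t}$ are independent and centered, with variance at most 1. Thus $\mathbb E\langle w,s\rangle^2\le L/T$ for each unit vector $w$, which gives the first bound by Cauchy–Schwarz. Also $\mathbb E|s_v|\le\sum_t\Pr[v_t=v]=L/T$, which gives the second. ∎

### 3.4 Bounding Correlation with the Score

**Lemma 3.5.** *If $\|w\|_\infty\le1$ and $\|w\|_2^2\le D/4$, then $\mathbb E_{p_\theta}e^{\langle w,s\rangle}\le1+3\|w\|_2^2/D$ for every $\theta$.*

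*Proof.* Put $h(v)=w_v^2\in[0,1]$, and let $\mu=\|w\|_2^2/T$ be its mean. Then $L\mu=\|w\|_2^2/D\le\frac14$. Hoeffding's lemma, applied given the walk, yields
$$\mathbb Ee^{\langle w,s\rangle}\le\mathbb E\prod_te^{h(v_t)/2}\le\mathbb E\prod_t(1+h(v_t)).$$

We expand the product, as in [16]. Work in $L^2$ of the uniform measure, and let $H$ be multiplication by $\sqrt h$. The operator $W^r$ is the projection onto constants plus an operator of norm at most $4^{-r}$. Hence $\|HW^rH\|\le\mu+4^{-r}$. For $t_1<\dots<t_k$ with gaps $r_i=t_{i+1}-t_i$,
$$\mathbb E\prod_{i=1}^kh(v_{t_i})=\Big\langle\sqrt h,\ \prod_{i<k}(HW^{r_i}H)\sqrt h\Big\rangle\le\mu\prod_{i<k}(\mu+4^{-r_i}).$$
There are at most $L$ choices of $t_1$, and summing over each gap contributes a factor of at most $L\mu+\frac13\le\frac7{12}$. The total is at most $1+L\mu\sum_{i\ge0}(7/12)^i\le1+3L\mu$. ∎

### 3.5 Completing the Proof

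*Proof of Theorem 3.2.* Part 1 is Proposition 3.3. For part 2, take $F_M=\mathrm{acc}_M$, whose prior mean is $\frac12$ by (2). Write $V=V_{F_M}(\theta)$. Lemma 2.3 gives $\mathbb E\langle V,S\rangle\ge\gamma$.

Let $0<\rho\le\frac12$ and $w=\rho DV$. By Lemmas 2.2 and 3.4, $\|w\|_\infty\le\rho$ and $\|w\|_2^2\le\rho^2D$. Lemmas 3.5 and 2.1 then give $\mathbb E[\langle w,S\rangle\mid\theta]\le J_\theta+3m\rho^2$. Averaging over $\theta$,
$$J\ge\rho\gamma D-3m\rho^2.$$
Choose $\rho=\min\{\frac12,\frac{\gamma D}{6m}\}$ to obtain $J\ge\rho\gamma D/2$. ∎

*Proof of Corollary 3.1.* Let $L=\lfloor d/40\rfloor$. Let $T$ be the largest square not exceeding $c_0nL^2$, for a small absolute constant $c_0$. If the constant in the assumption on $d$ is large enough, then $T\ge c_0nL^2/4\ge L$ and $T\le2^{3L}$. So examples have at most $d$ bits, and part 1 of the theorem gives error at most $0.001$. Finally $D\ge c\,nd$, and part 2 applies. ∎

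## 4 Embedded Gaussian Classification

### 4.1 Task Description and Main Result

Let $C_0$ be a sufficiently large absolute constant. In this section the parameters satisfy
$$0<\delta\le\tfrac1{50},\qquad 3\le d\le T,\qquad \delta^3d\ge C_0\ln T,\qquad \lambda^2=\delta d. \tag{4}$$
Estimates attributed to (4) hold once $C_0$ is large enough. We write $\Phi$ for the standard normal distribution function and $\|\cdot\|$ for the Euclidean norm.

**Definition 4.1.** Fix an embedding $\phi:\{0,1\}^{d-1}\to\mathbb R^T$, known to the learner. For $x=(z,y)$ with $y\in\{\pm1\}$, put $u(x)=y\phi(z)$. Draw $\theta$ uniformly from the unit sphere, and set
$$p_\theta(x)\ \propto\ \psi(\langle\theta,u(x)\rangle),\qquad \psi(t)=\frac1{1+e^{2\lambda^2-\lambda t}}.$$
∎

For $t$ well below $2\lambda$, the weight $\psi(t)$ is nearly proportional to $e^{\lambda t}$. The task is thus a log-linear model on fixed features, with a cap on the weight of any one example.

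**Corollary 4.1.** *Let $\delta\le\frac1{50}$, $0<\epsilon\le\delta/2$ and $\delta^3d\ge2C_0\ln(nd/\epsilon)$. There are $T$ and $\phi$ such that, for every $m$, every learner satisfying (1) has*
$$I(X;M\mid P)\ \ge\ \frac{(1-24\delta)\,nd}{\big(1+C\delta^{-2}\sqrt{\epsilon^2m/(nd)}\big)^2}.$$

The general theorem shows that, as long as $m\ll T/d$, a learner that memorizes $I$ bits does little better than one that sees $I/d$ examples.

**Theorem 4.2.** *Assume (4), and put $a_n=\delta d\sqrt{n/T}$. There is an embedding for which the following hold, where $I=I(X;M\mid P)$.*

1. *For $1\le n\le T/d$, we have $\mathrm{opt}_q(n)\le\Phi(-(1-3\delta)a_n)+1/T$.*
2. *For every $m$ and every learner,*
$$\mathrm{err}_{q,m}(A)\ge\Phi\Big(-a_1\Big[\Big(1+3\delta+C\sqrt{md/T}\Big)\sqrt{I/d}+\delta\Big]\Big)-\frac1T .$$
3. *For $1\le n\le T/(\delta d)^2$, we have $\frac12-\mathrm{opt}_q(n)\le a_n/2$. Every learner with $\mathrm{err}_{q,m}(A)\le\mathrm{opt}_q(n)+\delta a_n$ has*
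$$I\ge\frac{(1-24\delta)\,nd}{\big(1+C\sqrt{md/T}\big)^2}.$$

### 4.2 Comparison with a Gaussian Mixture

Let $\Gamma_0=N(0,I_T)$ and $\Gamma_\theta=N(\lambda\theta,I_T)$. A *halfspace* is an open affine halfspace, the whole space or the empty set. We fix an embedding with the following properties, whose existence is proved in Appendix A.

**Lemma 4.3.** *Under (4), there is an embedding such that:*

1. *For every intersection $H$ of two halfspaces, $\big|2^{-d}\#\{x:u(x)\in H\}-\Gamma_0(H)\big|\le2^{-d/3}$.*
2. *For all distinct $z_1,\dots,z_k$ and all $\alpha\in[-1,1]^k$, we have $\big\|\sum_i\alpha_i\phi(z_i)\big\|\le\sqrt{kT}+3k\sqrt d$.*

In particular $\|u(x)\|\le R:=4\sqrt T$ for all $x$. Put $\eta=4e^{-\lambda^2/2}$, and abbreviate $\psi(\langle\theta,u\rangle)$ to $\psi$.

**Lemma 4.4.** *For every $\theta$:*

1. *$p_\theta(x)\le p_{\max}:=2e^{3\lambda^2/2}2^{-d}$ for all $x$.*
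2. *$|p_\theta(u\in H)-\Gamma_\theta(H)|\le\eta$ for every halfspace $H$, and $\mathbb E_{p_\theta}\psi\le2\eta$.*
3. *If $w\perp\theta$, $\|w\|\le1$ and $0\le r\le4\sqrt d$, then $p_\theta(|\langle w,u\rangle|>r)\le8e^{-r^2/80}$.*

*Proof.* For a halfspace $H$, define
$$N(H)=e^{3\lambda^2/2}\,2^{-d}\sum_{x:u(x)\in H}\psi,\qquad N_0(H)=e^{3\lambda^2/2}\int_H\psi\,d\Gamma_0 .$$
Then $p_\theta(u\in H)=N(H)/N(\mathbb R^T)$. Write $\psi=\int_0^1\mathbf 1[\psi>r]\,dr$. Each set $\{\psi>r\}$ is a halfspace, so Lemma 4.3 and $\delta\le\frac1{50}$ give
$$|N(H)-N_0(H)|\le e^{3\lambda^2/2}2^{-d/3}\le e^{-d/5}.$$

The identity $\psi(t)=e^{\lambda t-2\lambda^2}(1-\psi(t))$ shows that $N_0(H)=\int_H(1-\psi)\,d\Gamma_\theta$. It also gives
$$\int\psi\,d\Gamma_\theta\le\int e^{\lambda\langle\theta,u\rangle-2\lambda^2}d\Gamma_\theta=e^{-\lambda^2/2}.$$
Therefore $|N(H)-\Gamma_\theta(H)|\le\eta/2$. In particular $N(\mathbb R^T)\ge\frac12$, which proves part 1.

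We also have $|p_\theta(u\in H)-N(H)|\le|1-N(\mathbb R^T)|\le\eta/2$. This proves the first claim of part 2. Integrating that claim over the sets $\{\psi>r\}$ proves the second.

For part 3, take $H=\{\pm\langle w,u\rangle>r\}$ for either sign. Then
$$p_\theta(u\in H)\le2\big(N_0(H)+e^{-d/5}\big)\le2\big(e^{-r^2/2}+e^{-d/5}\big)\le4e^{-r^2/80},$$
since $d\ge r^2/16$. ∎

### 4.3 Error Analysis

**Proposition 4.5.** *For $n\le T/d$, the predictor $z\mapsto\mathrm{sign}\langle\sum_{j\le n}u(x_j),\phi(z)\rangle$ has error at most $\Phi(-(1-3\delta)a_n)+1/T$.*

*Proof.* Fix $\theta$, let $x_0$ be the test example, and put $u_j=u(x_j)$. The prediction is correct if $\langle\sum_{j=1}^nu_j,u_0\rangle>0$. When all but one of the vectors are fixed, this event is a halfspace in the remaining one. By Lemma 4.4 we may replace the vectors one at a time with independent draws from $\Gamma_\theta$, at a total cost of $(n+1)\eta$.

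After the replacement, $n^{-1/2}\sum_{j=1}^nu_j=(b+g)\theta+G$. Here $b=\lambda\sqrt n$, $g\sim N(0,1)$, and $G$ is standard Gaussian in $\theta^\perp$. Given $g$ and $G$, the success probability is
$$\Phi\Big(\frac{\lambda(b+g)}{\sqrt{(b+g)^2+\|G\|^2}}\Big).$$
Except with probability $2e^{-\delta^3d/2}$, Gaussian concentration gives $b+g\ge(1-\delta)b$ and $\|G\|\le(1+\delta)\sqrt T$. The argument of $\Phi$ increases with $b+g$, and $b^2\le\delta T$. On this event the argument is therefore at least
$$\frac{(1-\delta)\lambda b}{\sqrt{(\delta+(1+\delta)^2)T}}\ge(1-3\delta)a_n .$$
Finally, $(n+1)\eta+2e^{-\delta^3d/2}\le1/T$ by (4). ∎

### 4.4 Accuracy Varies Slowly with the Instance

For $w\perp\theta$, define $b_w(x)=(1-\psi)\langle w,u(x)\rangle$. Since $\psi'/\psi=\lambda(1-\psi)$,
$$\langle w,\nabla\ln p_\theta(x)\rangle=\lambda\big(b_w(x)-\mathbb E_{p_\theta}b_w\big). \tag{5}$$

To keep the leading constant, we measure accuracy on the scale of $\Phi^{-1}$. For exact Gaussians, the Lipschitz property below is familiar from randomized smoothing [17]. We pull the accuracy slightly toward $\frac12$ to absorb the error caused by the embedding.

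**Lemma 4.6.** *For every model, the function*
$$G_M=\Phi^{-1}\big(\tfrac1T+(1-\tfrac2T)\,\mathrm{acc}_M\big)$$
*is smooth, odd and $\lambda$-Lipschitz on the sphere.*

*Proof.* Smoothness is clear, and oddness follows from (2). Let $U=\Phi'\circ\Phi^{-1}$. This function is concave on $(0,1)$, since $U''=-1/U$. Fix $\theta$ and a unit vector $w\perp\theta$. Put $\alpha=\mathrm{acc}_M(\theta)\in(0,1)$, and let $x\sim p_\theta$.

The variable $\langle w,u(x)\rangle$ lies in $[-R,R]$. By Lemma 4.4, its distribution function is within $\eta$ of $\Phi$. The quantile coupling thus provides a standard normal $g$ with
$$\mathbb E|\langle w,u\rangle-g|\le2R\eta+2\int_R^\infty\Phi(-r)\,dr\le3R\eta.$$
Also $\mathbb E|b_w-\langle w,u\rangle|\le R\,\mathbb E\psi\le2R\eta$. By (5),
$$\langle w,\nabla\mathrm{acc}_M\rangle=\lambda\,\mathbb E[(f_M-\alpha)b_w]\le\lambda\big(\mathbb E[f_Mg]+5R\eta\big).$$
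With $r=-\Phi^{-1}(\alpha)$, we have $\mathbb E[f_Mg]\le\mathbb E(g-r)_++r\alpha=U(\alpha)$. By (4), $5R\eta\le\frac2TU(\frac12)$.

Set $\bar\alpha=(1-\frac2T)\alpha+\frac2T\cdot\frac12$. The chain rule and the concavity of $U$ give
$$\langle w,\nabla G_M\rangle\le\lambda\,\frac{(1-\frac2T)U(\alpha)+\frac2TU(\frac12)}{U(\bar\alpha)}\le\lambda .$$
∎

### 4.5 Bounding Correlation with the Score

The next lemma is the main step. Its first term corresponds to storing examples, and its second to releasing a noisy mean. Put $\ell=(1-3\delta)d\ln2$.

**Lemma 4.7.** *Fix $\theta$. Let $w=w(M)$ satisfy $w\perp\theta$ and $\|w\|\le1$. For every $m$,*
$$\frac1\lambda\,\mathbb E[\langle w,S\rangle\mid\theta]\le\sqrt{T(J_\theta+1)/\ell}+C\sqrt{mJ_\theta}+3 .$$

*Proof.* All expectations are conditional on $\theta$. Call an example $x$ *heavy* for $w$ if $|\langle w,u(x)\rangle|>4\sqrt d$. This property depends on $x$ only through $z$.

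Suppose that $k$ values of $z$ are heavy. Apply part 2 of Lemma 4.3 with $\alpha_i=\mathrm{sign}\langle w,\phi(z_i)\rangle$. This gives $4k\sqrt d\le\sqrt{kT}+3k\sqrt d$, so $k\le T/d$. Hence at most $T$ examples are heavy, and their total probability is at most $Tp_{\max}$.

Split $b_w=b^{\rm lo}+b^{\rm hi}$, where $b^{\rm hi}$ is the restriction of $b_w$ to heavy examples. For each fixed $w$, part 3 of Lemma 4.4 gives
$$p_\theta(|b^{\rm lo}|>r)\le8e^{-r^2/80}\qquad\text{for all }r\ge0, \tag{6}$$
since the left side vanishes for $r\ge4\sqrt d$. By (5), the quantity to be bounded is $\mathbb E\sum_j\big(b_w(x_j)-\mathbb E_{p_\theta}b_w\big)$.

**Case 1: $m\le T^2$.** The tail bound (6) implies $\ln\mathbb E_{p_\theta}e^{t(b^{\rm lo}-\mathbb E_{p_\theta}b^{\rm lo})}\le Ct^2$ for all $t$. By Lemma 2.1, $b^{\rm lo}$ contributes at most $C\sqrt{mJ_\theta}$.

Let $K$ count the indices $j$ for which $x_j$ is heavy for $w(M)$. By (4) and $3\ln 2>2$,
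$$mTp_{\max}\le2T^3e^{3\delta d/2}2^{-d}\le e^{-\ell}.$$
For fixed $w$, the corresponding count $K'$ in a fresh sample therefore satisfies $\ln\mathbb Ee^{\ell K'}\le mTp_{\max}e^\ell\le1$. Lemma 2.1 gives
$$\mathbb EK\le(J_\theta+1)/\ell. \tag{7}$$
Since also $K\le m$,
$$\mathbb EK\le\min\{m,J_\theta/\ell\}+1/\ell\le\sqrt{mJ_\theta/\ell}+1/\ell. \tag{8}$$

If $z_1,\dots,z_m$ are distinct, part 2 of Lemma 4.3 gives $\sum_jb^{\rm hi}(x_j)\le\sqrt{KT}+3K\sqrt d$. We bound the first term by Jensen's inequality and (7), and the second by (8) and $\ell\ge d/2$:
$$\mathbb E\big[\sqrt{KT}+3K\sqrt d\big]\le\sqrt{T(J_\theta+1)/\ell}+C\sqrt{mJ_\theta}+1 .$$

Two small terms remain. Some value of $z$ repeats with probability at most $m^2p_{\max}$, and this event contributes at most $Rm^3p_{\max}$. Centering $b^{\rm hi}$ contributes at most $RmTp_{\max}$. By (4), each of these is at most 1.

**Case 2: $m>T^2$.** Suppose first that $J_\theta>T$. The score is a sum of $m$ independent centered vectors, each with expected squared norm at most $\lambda^2R^2$. Hence $\mathbb E\|S\|/\lambda\le R\sqrt m\le4\sqrt{mJ_\theta}$.

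Suppose instead that $J_\theta\le T$. For fixed $w$, (6) gives $\mathbb E_{p_\theta}b_w^2\le C+R^2Tp_{\max}\le C$. Also $|b_w-\mathbb E_{p_\theta}b_w|\le8\sqrt T$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\ln\mathbb E_{p_\theta}e^{t(b_w-\mathbb E_{p_\theta}b_w)}\le Ct^2\qquad\text{for }0<t\le1/(8\sqrt T).$$
Lemma 2.1 bounds our quantity by $J_\theta/t+Cmt$. The choice $t=\frac18\sqrt{J_\theta/m}$ is admissible and gives $C\sqrt{mJ_\theta}$. If $J_\theta=0$, let $t\to0$. ∎

### 4.6 Completing the Proof

*Proof of Theorem 4.2.* Part 1 is Proposition 4.5.

For part 2, let $F_M=\max\{G_M,0\}$. The function $G_M$ has prior mean zero. Lemma 2.2 with $F=g=G_M$ therefore gives
$$\int F_M\,d\sigma\le\sqrt{\mathrm{Var}_\sigma G_M}\le\lambda/\sqrt{T-2}.$$
Since $F_M$ is $\lambda$-Lipschitz, the vector $w=\frac{T-2}\lambda V_{F_M}(\theta)$ meets the assumptions of Lemma 4.7. Apply Lemma 2.3, and average over $\theta$ using Jensen's inequality:
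$$\mathbb EF_M(\theta)\le\frac{\lambda^2}{\sqrt T}\cdot\frac T{T-2}\Big[\sqrt{J/\ell}+C\sqrt{mJ/T}+\frac1\lambda+\frac1{\sqrt\ell}+\frac3{\sqrt T}\Big].$$
Here $\lambda^2/\sqrt T=a_1$ and $\sqrt{J/\ell}\le(1+2\delta)\sqrt{I/d}$. By (4), $\frac T{T-2}(1+2\delta)\le1+3\delta$, and the last three terms in the bracket sum to at most $\delta/2$. Thus
$$\mathbb EF_M(\theta)\le a_1\Big[\Big(1+3\delta+C\sqrt{md/T}\Big)\sqrt{I/d}+\delta\Big].$$
Now $\mathrm{acc}_M\le\Phi(F_M)+1/T$, and $\Phi$ is concave on $[0,\infty)$. Hence $\mathbb E\,\mathrm{acc}_M(\theta)\le\Phi(\mathbb EF_M(\theta))+1/T$, which is part 2.

For part 3, note that $a_n\le1$. By (4), we also have $n\le T/d$ and $2/T\le\delta a_n/5$. Define
$$\tau=\Big(1+3\delta+C\sqrt{md/T}\Big)\sqrt{\frac I{nd}}+\frac\delta{\sqrt n},$$
so that part 2 reads $\mathrm{err}_{q,m}(A)\ge\Phi(-a_n\tau)-1/T$.

For the optimal learner with $m=n$, we have $I\le nd$ and $md/T\le1/(\delta^2d)$. So $\tau\le1.2$ by (4), and its advantage is at most $1.2a_n/\sqrt{2\pi}+1/T\le a_n/2$.

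For a learner with error at most $\mathrm{opt}_q(n)+\delta a_n$, parts 1 and 2 give
$$\Phi((1-3\delta)a_n)-\Phi(\tau a_n)\le\delta a_n+2/T\le1.2\,\delta a_n .$$
Since $\Phi'\ge0.24$ on $[0,1]$, it follows that $\tau\ge1-8\delta$. Therefore
$$\sqrt{\frac I{nd}}\ge\frac{1-9\delta}{1+3\delta+C\sqrt{md/T}}\ge\frac{1-12\delta}{1+C\sqrt{md/T}} .$$
Squaring proves the claim. ∎

*Proof of Corollary 4.1.* Take $T=\lfloor\delta^4nd^2/\epsilon^2\rfloor$. Then
$$T\ge\delta^4nd^2/(2\epsilon^2)\ge n(\delta d)^2\ge d$$
and $\ln T\le2\ln(nd/\epsilon)$, so (4) holds. We have $\delta a_n\ge\epsilon$ and $md/T\le2\delta^{-4}\epsilon^2m/(nd)$. Apply part 3 of Theorem 4.2. ∎

## 5 A Matching Learner for Every Task

### 5.1 The Upper Bound

**Theorem 5.1.** *For every task with $d$-bit examples, every $\epsilon>0$ and all $m\ge n$, some learner satisfies (1) and has $I(X;M\mid P)\le\min\{nd,\ 2(nd)^2/(\epsilon^2m)\}$.*

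*Proof.* Put $B=nd\ln2$. It suffices to obtain $J\le\min\{B,2B^2/(\epsilon^2m)\}$, where $J=\ln 2\cdot I(X;M\mid P)$.

An optimal learner on $n$ examples can be taken to be deterministic: it predicts a label of greatest posterior probability. Let $\mathcal H$ be the set of its possible outputs, so that $\ln|\mathcal H|\le B$. If $m\le2B/\epsilon^2$, run this learner on the first $n$ examples. Then $J\le B\le 2B^2/(\epsilon^2m)$.

Otherwise put $\beta=2B/\epsilon$. Output $h\in\mathcal H$ with probability proportional to $e^{-\beta\hat r(h)}$, where $\hat r$ is the error on the $m$ training examples. Fix $P=p$. Let $r(h)$ be the error of $h$ on $p$, and let $J_p$ be the mutual information between $X$ and $M$, in nats, under $p$. Put $\Delta=\mathbb E[r(M)-\hat r(M)]$.

Comparing the law of $M$ given $X$ with the fixed distribution proportional to $e^{-\beta r(h)}$ gives
$$J_p\le\beta\Delta+\ln\sum_he^{-\beta r(h)}-\mathbb E\ln\sum_he^{-\beta\hat r(h)}\le\beta\Delta,$$
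where the last step is Jensen's inequality. Hoeffding's lemma and Lemma 2.1, which holds for any fixed distribution, give $\Delta\le\sqrt{J_p/(2m)}$. Together these imply
$$J_p\le\frac{\beta^2}{2m}=\frac{2B^2}{\epsilon^2m}\le B,\qquad \Delta\le\frac\beta{2m}\le\frac\epsilon2 .$$

For each sample, $\beta\,\mathbb E[\hat r(M)\mid X]$ equals the entropy of the output distribution minus $\ln\sum_he^{-\beta\hat r(h)}$. It is therefore at most $B+\beta\min_h\hat r(h)$. Thus
$$\mathbb E\,r(M)\le\min_hr(h)+B/\beta+\Delta\le\min_hr(h)+\epsilon.$$
Finally, $\mathbb E_P\min_hr(h)\le\mathrm{opt}_q(n)$, because the optimal learner always outputs a member of $\mathcal H$. ∎

### 5.2 Deriving the Theorems of the Introduction

*Proof of Theorem 1.1.* Part 2 is Theorem 5.1. For part 1 with $\epsilon\le0.01$, apply Corollary 4.1 with $\delta=\frac1{50}$ and use $(1+C\sqrt s)^{-2}\ge c\min\{1,1/s\}$. For $0.01<\epsilon\le0.49$, use the task of Corollary 3.1, on which (1) implies advantage at least $0.009$. ∎

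*Proof of Theorem 1.2.* The assumptions imply $\ln(nd/\epsilon)=o(d)$. Let $\delta\to0$ slowly enough that $\delta\ge2\epsilon$, $\delta^3d\ge2C_0\ln(nd/\epsilon)$ and $\epsilon^2m/(nd)=o(\delta^4)$. Apply Corollary 4.1. ∎

*Proof of Theorem 1.3.* Take $T=\lfloor e^{\delta^3d/C_0}\rfloor$ and consider $n,m\le\sqrt T$. For large $d$, part 3 of Theorem 4.2 applies to all such $n$. Losing a $2\delta$ fraction of the optimal advantage increases the error by at most $\delta a_n$. Since $md/T\le d/\sqrt T\to0$, the resulting bound is at least $(1-25\delta)nd$ for large $d$. ∎

## Appendix A. Existence of the Embedding

*Proof of Lemma 4.3.* Draw the $N=2^{d-1}$ vectors $\phi(z)$ independently from $\Gamma_0$.

For a class of sets of VC dimension $v$, the expected largest deviation between the true measure and the empirical measure of $N$ independent points is at most $C\sqrt{v/N}$ [18, Theorem 8.3.23]. Intersections of two halfspaces in $\mathbb R^T$ have VC dimension $O(T)$. By (4) and Markov's inequality, all deviations are at most $2^{-d/3}$ with probability at least $\frac34$. The fraction of examples with $u(x)\in H$ is the average of the empirical measures of $H$ and $-H$. Since $\Gamma_0$ is symmetric, part 1 follows.

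A $T\times k$ matrix of independent standard normals has operator norm above $\sqrt T+\sqrt k+t$ with probability at most $e^{-t^2/2}$ [8, Theorem II.13]. Take $t=2\sqrt{kd}$, and take a union bound over $k$ and all sets of $k$ vectors $\phi(z)$. The total failure probability is at most $\sum_{k\ge1}2^{kd}e^{-2kd}<\frac14$. Outside this event every such matrix has norm at most $\sqrt T+3\sqrt{kd}$. Part 2 follows because $\|\alpha\|\le\sqrt k$.

Both parts therefore hold with positive probability. ∎
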